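\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}

\title{Controllability of Frozen Recurrent Neural Networks\\ with Application to Prompting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a given $\tanh$ recurrent neural network (RNN) can compute when its weights are frozen and only a sequence of input vectors, the prompt, may be chosen. For networks whose input matrix has full row rank, we give a necessary and sufficient condition for universality that applies to almost every recurrent matrix. The condition depends only on the signs of the minors of that matrix. It holds exactly when a single prompt can steer any finite set of states to any other, up to a common scalar gain. A randomly initialized network with $n$ neurons satisfies it with probability at least $1-(n-1)2^{1-n}$. With a prompt and a scalar output gain, such a network approximates every function of fewer than $n$ variables that a fully trained deep network of width $n$ can approximate. In particular, $d+1$ neurons suffice for all continuous functions of $d$ variables, which is optimal. We also bound the prompt length for H\"older targets, and we find the exact spectral threshold above which the gain is unnecessary.
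\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs; \cite{elman}) read a sequence by applying one update rule repeatedly to a hidden state. Their classical approximation theory lets the weights depend on the target. Sequence models are now often used differently: the weights are fixed once, and each new task is specified by a prompt, which may consist of freely chosen real vectors \cite{lester}. Approximation theorems that choose the weights say nothing about a model whose weights are already given.

A basic question is therefore which frozen models are universal under prompting. Transformers with this property were constructed in \cite{wang,petrovT}. Petrov et al.\ \cite{petrovR} constructed universal RNNs, gated RNNs and linear recurrent models by compiling an interpreter into the weights. These are existence results, and \cite{petrovR} leaves open how to determine whether a given model is universal. Results for weights that were not designed rely on other resources. Random networks with learned biases are universal when the width grows with the target and the accuracy \cite{williams}. Random deep networks can imitate smaller ones when every neuron has a trainable scale as well as a trainable shift \cite{giannou}. A frozen RNN has a fixed width, uses the same matrix at every step, and receives its prompt additively.

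A second question concerns control. Accessibility and controllability of a single state of an RNN were studied in the 1990s \cite{albertini,sontag}. A prompt has a harder task, because it must move the states produced by all queries at once. Such simultaneous control is understood for residual networks and neural differential equations when the weights vary in time \cite{tabuada,ruiz}, or when controls of either sign multiply suitable vector fields \cite{cuchiero,agrachev}. In those models a motion can be reversed by changing the sign of a control. In a frozen $\tanh$ network the prompt can only set the slope of each neuron to a number in $(0,1]$, so it can neither reverse nor amplify a signal directly.

We answer both questions for $\tanh$ networks whose input matrix has full row rank.

\subsection{Contributions}

Our results concern the following two problems.

\begin{enumerate}
\item[Q1.] \textit{Given the weights of a recurrent network, when can prompts steer all of its states simultaneously, and when do they make it a universal approximator?}
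\item[Q2.] \textit{What does freezing the weights cost in width, in prompt length, and in the size of the output?}
\end{enumerate}

The answers are stated precisely in Section~\ref{sec:results}. In brief, they are as follows.

\begin{itemize}
\item We characterize universality for every recurrent matrix whose minors are all nonzero. Up to a scalar output gain, universality is equivalent to exact controllability of all finite sets of states, and also to controllability of pairs. The only obstruction is that, for some $k$, the signs of the $k\times k$ minors form a monotone pattern. This is exponentially unlikely under standard random initializations.

\item We show that freezing and tying the weights costs nothing in width. A network with $n$ neurons that avoids the obstruction approximates the same functions of $d<n$ variables as all trained $\tanh$ networks of width $n$ and arbitrary depth. For $m$ outputs and $n\ge d+m+2$, prompts of length $T$ approximate $\gamma$-H\"older functions with error $O(T^{-\gamma/d})$.

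\item We determine when the gain can be removed. The threshold is a joint spectral radius $\rho_m$ that measures how fast the network can expand $m$-dimensional volume. If $\rho_m>1$, the prompt alone suffices for all targets of a fixed amplitude. If $\rho_m<1$, it suffices for no amplitude.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:results} defines the model and states the results. Section~\ref{sec:linear} proves Proposition~\ref{prop:linear}, which describes the linear maps a frozen network can apply to small signals. Section~\ref{sec:main} proves the characterization and the approximation bound, and Section~\ref{sec:gain} proves the threshold for the gain. Section~\ref{sec:conclusion} concludes. The lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Summary of Results}\label{sec:results}

Throughout, $n\ge2$ and $\sigma=\tanh$, applied coordinatewise. We write $\|\cdot\|$ for the Euclidean and operator norms, $e_1,\dots,e_n$ for the standard basis, and $\GL_n^+$ for the real matrices with positive determinant. The diagonal matrices with positive diagonal entries form the set $\cD$, and $\cD_1\subset\cD$ consists of those with entries at most $1$. An \emph{embedding} of $[0,1]^d$ is an injective map into $\R^n$ that is $C^\infty$ near the cube and whose derivative has rank $d$.

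\subsection{Frozen recurrent neural networks}

Consider the network
\[
h_t=\sigma(Wh_{t-1}+Ux_t+b),\qquad h_t\in\R^n,
\]
with $W$, $U$ and $b$ fixed. We assume that $U$ has rank $n$, which is the generic case when the token dimension is at least the hidden dimension. Then $u_t=Ux_t+b$ can be any vector. A \emph{prompt} of length $T$ is a sequence $u=(u_1,\dots,u_T)$ in $\R^n$. It defines a map $G_u:\R^n\to\R^n$ by
\begin{equation}\label{eq:rnn}
G_u(h_0)=h_T,\qquad h_t=\sigma(Wh_{t-1}+u_t).
\end{equation}

The network first reads a query $z\in[0,1]^d$, which puts it in the state $h_0(z)=\sigma(Ez+b)$ for a fixed matrix $E$ of rank $d$. It then reads the prompt. (A prompt placed before the query could act only through the $n$ numbers in the state.) Finally, a fixed matrix $C\in\R^{m\times n}$ of rank $m$ produces the output. The resulting class of functions is
\[
\cP(W,E,C)=\bigl\{z\mapsto\lambda^{-1}C\,G_u(h_0(z)):\ u\text{ a prompt},\ \lambda>0\bigr\}.
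\]
We call the scalar $\lambda^{-1}$ the \emph{gain}. Section~\ref{sec:nogain} treats the case $\lambda=1$. One can also read \eqref{eq:rnn} as a deep feedforward network in which all layers share one frozen matrix and only the biases are trained.

\subsection{Frustrated weight matrices}

For sets $I,J\subseteq\{1,\dots,n\}$ of equal size, let $w_{J,I}$ be the minor of $W$ with rows $J$ and columns $I$. We call $W$ \emph{nondegenerate} if all of its minors are nonzero. Almost every matrix is nondegenerate.

\begin{definition}[Frustration]
A nondegenerate matrix $W$ is \emph{$k$-monotone} if there are signs $\epsilon_I\in\{-1,1\}$, one for each set $I$ of size $k$, such that all the numbers $\epsilon_J\epsilon_Iw_{J,I}$ have the same sign. It is \emph{frustrated} if it is not $k$-monotone for any $k\in\{1,\dots,n-1\}$.
\end{definition}

For $k=1$, monotonicity means that the network preserves or reverses the partial order defined by some orthant. For larger $k$, it is a signed version of the $k$-positivity studied in \cite{alseidi}. A $k$-monotone matrix has principal $k\times k$ minors of one sign. Thus two principal minors of opposite signs for each order $k<n$ certify that a nondegenerate matrix is frustrated. The next proposition, proved in Appendix~\ref{app:random}, shows that frustration is typical.

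\begin{proposition}\label{prop:random}
Let $W$ be a random matrix that is almost surely nondegenerate, and whose law is unchanged when any row is negated. Then $W$ is frustrated with probability at least $1-(n-1)2^{1-n}$.
\end{proposition}

This covers centered Gaussian, centered uniform and Haar orthogonal initializations at every scale.

The Jacobians of the maps $G_u$ form the semigroup
\[
\cS_1=\{D_tW\cdots D_1W:\ t\ge1,\ D_1,\dots,D_t\in\cD_1\}.
\]
We call $t$ the length of the product. Frustration enters our constructions through the following fact.

\begin{proposition}\label{prop:linear}
Let $W$ be frustrated. There are $L\in\mathbb N$ and $c_0>0$ such that every $A\in\GL_n^+$ has a positive multiple in $\cS_1$ of length at most $L$, and $c_0Q\in\cS_1$ for every $Q\in\SO(n)$.
\end{proposition}

\subsection{Controllability and universality}

Our main result identifies frustration with both controllability and universality.

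\begin{theorem}\label{thm:main}
For a nondegenerate matrix $W$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $W$ is frustrated.
\item For every $M$, all distinct states $h^1,\dots,h^M\in\R^n$ and all distinct targets $y^1,\dots,y^M\in\R^n$, there are a prompt $u$ and $\lambda>0$ such that $G_u(h^j)=\lambda y^j$ for every $j$.
\item Statement (ii) holds for $M=2$.
\item For every $d<n$, all embeddings $\Psi_0,\Psi_1$ of $[0,1]^d$, every $\varepsilon>0$ and every sufficiently small $\lambda>0$, there is a prompt $u$ with
\[
\sup_{z\in[0,1]^d}\|\lambda^{-1}G_u(\Psi_0(z))-\Psi_1(z)\|\le\varepsilon.
\]
\item Whenever $d+m\le n$, the class $\cP(W,E,C)$ is uniformly dense in the continuous maps $[0,1]^d\to\R^m$, for all $E$ of rank $d$ and all $C$ of rank $m$.
\end{enumerate}
\end{theorem}

Statement (iv) allows a direct comparison with trained networks.

\begin{corollary}\label{cor:fnn}
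Let $W$ be frustrated, $d<n$ and $m\le n$. Then $\cP(W,E,C)$ has the same uniform closure on $[0,1]^d$ as the class of all feedforward $\tanh$ networks with $m$ outputs, width $n$, and arbitrary depth, weights and biases.
\end{corollary}

For scalar outputs, $n=d+1$ neurons are enough. This is optimal, since fully trained $\tanh$ networks of width at most $d$ are not universal \cite{johnson}. For vector outputs, any width above $d$ that suffices for trained $\tanh$ networks also suffices for a frozen network. See \cite{kidger,hwang} for such bounds.

As far as we know, Theorem~\ref{thm:main} is the first criterion for universality of a given recurrent network under prompting. It differs from the closest results in three ways. First, the weights in \cite{petrovR} are engineered, whereas ours may be drawn at random before any target is known. Second, the width in \cite{williams} depends on the target and the accuracy, whereas here one network of the smallest possible width handles all targets and all accuracies. Third, the controllability results of \cite{cuchiero,agrachev,tabuada,ruiz} use controls that multiply vector fields or change the weights. Ours are purely additive, and our condition is necessary as well as sufficient. On the other hand, \cite{petrovR} covers several gated and linear architectures that we do not treat.

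\subsection{Prompt length}

Two additional neurons give a rate. Let $\mathcal H^\gamma$ be the unit ball of the H\"older space of maps $[0,1]^d\to\R^m$ with smoothness $\gamma>0$.

\begin{theorem}\label{thm:rate}
Let $W$ be frustrated and $n\ge d+m+2$. There are constants $T_0$ and $B$, depending only on the frozen network and on $\gamma$, with the following property. For every $f\in\mathcal H^\gamma$ and every $T\ge T_0$, there are a prompt $u$ of length at most $T$ and $\lambda>0$ such that
\[
\sup_{z\in[0,1]^d}\|\lambda^{-1}CG_u(h_0(z))-f(z)\|\le B\,T^{-\gamma/d}.
\]
\end{theorem}

This is the rate of polynomial approximation with $O(T)$ coefficients. The theorem bounds only the length. The gain and the numerical precision used in its proof grow very rapidly with $T$.

\subsection{Approximation without gain}\label{sec:nogain}

Now set $\lambda=1$, so that nothing but the prompt depends on the target. The outputs are then bounded, so the targets must be bounded too. We call the network \emph{universal without gain} if there is $r>0$ such that every continuous $f:[0,1]^d\to\R^m$ with $\sup\|f\|\le r$ is a uniform limit of maps $C\,G_u\circ h_0$.

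Let $\omega_m(A)$ be the product of the $m$ largest singular values of $A$. It is submultiplicative, so the limit
\[
\rho_m(W)=\lim_{t\to\infty}\ \sup_{D_1,\dots,D_t\in\cD_1}\omega_m(D_tW\cdots D_1W)^{1/t}
\]
exists.

\begin{theorem}\label{thm:gain}
Let $W$ be frustrated, and let $d,m\ge1$ with $d+m\le n$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho_m(W)>1$, the network is universal without gain.
\item If $\rho_m(W)<1$, it is not.
\end{enumerate}
\end{theorem}

Since $\rho_m(gW)=g^m\rho_m(W)$ for $g>0$, only one matrix on each ray is left undecided. For an orthogonal initialization $W=gQ$ we have $\rho_m=g^m$, so the transition occurs exactly at $g=1$.

In general, $\rho_m(W)$ is at least the product of the $m$ largest moduli of the eigenvalues of $W$, and at most $\|W\|^m$. Suppose that $W$ has independent $N(0,g^2/n)$ entries, and that $n\to\infty$ with $d$ and $m$ fixed. We can combine Proposition~\ref{prop:random} with the circular law and the limit $\|W\|\to2g$ \cite{bai}. With probability tending to one, the untrained network is universal without gain if $g>1$, and is not if $g<1/2$.

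\section{Proof of Proposition \ref{prop:linear}}\label{sec:linear}

We first drop the bound on the diagonal entries and work with the semigroup
\[
\cS=\{D_tW\cdots D_1WD_0:\ t\ge1,\ D_0,\dots,D_t\in\cD\}.
\]
We study it through its action on flags, following the general approach of San Martin and Tonelli \cite{sanmartin}. A \emph{flag} is a chain of subspaces $F=(F_1\subset\dots\subset F_{n-1})$ of $\R^n$ with $\dim F_k=k$. The standard flag $F^0$ has $F^0_k=\operatorname{span}(e_1,\dots,e_k)$. The next two lemmas are proved in Appendices~\ref{app:interior} and~\ref{app:flags}.

\begin{lemma}\label{lem:interior}
If $W$ is nondegenerate, then for some $t$ the elements of $\cS_1$ of length $t$ contain a nonempty open subset $\mathcal O$ of $\GL_n^+$.
\end{lemma}

\begin{lemma}\label{lem:flags}
If $W$ is frustrated, then the orbit $\cS F^0$ is dense in the space of flags.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
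The set of flags $\{A^{-1}F^0:A\in\mathcal O\}$ is open. By Lemma~\ref{lem:flags}, there are $A\in\mathcal O$ and $A'\in\cS$ with $AA'F^0=F^0$. Thus $AA'$ is upper triangular. It lies in the interior of $\cS$, because multiplication by an element of $\cS$ or of $\cD$ preserves the interior. Squaring it and multiplying by an element of $\cD$ gives an upper triangular matrix with unit diagonal in the interior of $\cS$.

After a small perturbation, all entries on the superdiagonal of this matrix are nonzero. It is then similar to the companion matrix of $(x-1)^n$. This polynomial is a limit of monic real polynomials whose roots are $n$ distinct roots of unity. The companion matrices of those polynomials have finite order. Hence the interior of $\cS$ contains a matrix of finite order, and so it contains the identity. A semigroup that contains a neighborhood of the identity contains the connected group $\GL_n^+$.

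Write the identity as $PD_0$ with $P=D_tW\cdots D_1W$. Then it also equals $D_0P$. Multiplying on the right by $D_0P$ turns every element of $\cS$ into a product that ends with $W$. After rescaling the diagonal factors, we see that every element of $\GL_n^+$ has a positive multiple in $\cS_1$.

It remains to make the bounds uniform. Fix $A_0\in\mathcal O$. For each $Q\in\SO(n)$, choose $c_Q>0$ with $c_QQA_0^{-1}\in\cS_1$. For all $A$ in the neighborhood $QA_0^{-1}\mathcal O$ of $Q$, the matrix $c_QA$ then lies in $\cS_1$, with a length independent of $A$. Finitely many of these neighborhoods cover $\SO(n)$. Left multiplication by $\cD_1$ preserves both $\cS_1$ and the length. Hence there are $c_0$ and $L_0$ such that every $c_0Q$ lies in $\cS_1$ with length at most $L_0$.

Finally, write $A\in\GL_n^+$ as $Q_1\Sigma Q_2$ with $Q_1,Q_2\in\SO(n)$ and $\Sigma\in\cD$. Then $(c_0Q_1)(\Sigma/\|\Sigma\|)(c_0Q_2)$ is a positive multiple of $A$ in $\cS_1$ of length at most $L=2L_0$.
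\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:rate}}\label{sec:main}

Our prompts first compress the states into a tiny ball and then compute inside it. Running a neuron on a small signal, so that it acts linearly, is a standard device for trained networks \cite{kidger,song,jiao}. In those constructions large weights undo the compression at once. A frozen network cannot do this, so we allow the scale to shrink after every operation.

\begin{definition}[Realizable maps]
A continuous map $F:\R^n\to\R^n$ is \emph{realizable in $N$ steps} if the following holds for every compact $K\subset\R^n$ and every $\varepsilon>0$. For all sufficiently small $s>0$, and then for all sufficiently small $\lambda>0$, there are a prompt $u$ of length at most $N$ and a point $a\in\R^n$ with
\[
\sup_{v\in K}\|G_u(sv)-a-\lambda F(v)\|\le\lambda\varepsilon.
\]
The threshold for $\lambda$ may depend on $s$. We call $F$ \emph{realizable} if this holds for some $N$.
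\end{definition}

Let $\Phi(h)=-\exp(-2Wh)$, with the exponential taken coordinatewise. Since $W$ is invertible, $\Phi$ is a diffeomorphism onto an open orthant. It describes a step in which all neurons are saturated.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}[label=(\roman*)]
\item If $F$ and $F'$ are realizable in $N$ and $N'$ steps, then $F'\circ F$ is realizable in $N+N'$ steps.
\item A locally uniform limit of maps realizable in $N$ steps is realizable in $N$ steps.
\item Let $F$ be realizable in $N$ steps, let $K$ be compact, and let $\varepsilon>0$. For every sufficiently small $\lambda>0$ there is a prompt $u$ of length at most $N+2$ with
$\sup_{h\in K}\|\lambda^{-1}G_u(h)-WF(\Phi(h))\|\le\varepsilon$.
\end{enumerate}
\end{lemma}

A \emph{shear of degree $k$} is a map $v\mapsto v+\ell(v)^ke$, where $\ell$ is a linear form and $\ell(e)=0$. Its inverse is again a shear. Let $\cG$ be the group generated by the shears and the affine maps with positive determinant.

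The main step is to obtain a nonlinear effect from a signal of size $s\to0$. We shrink all coordinates except one to size $s^2$, so that the square of the remaining coordinate becomes comparable to them. Rescalings of this kind also occur in the study of universal dynamics \cite{turaev}.

\begin{lemma}\label{lem:quadratic}
Let $W$ be frustrated. Every affine map with nonnegative determinant is realizable in $L$ steps. Every shear of degree $2$ is realizable in $4L$ steps.
\end{lemma}

\begin{lemma}\label{lem:shears}
If $W$ is frustrated, then every element of $\cG$ is realizable.
\end{lemma}

The last lemma does not involve the network. It is a real version of the shear approximation method of Anders\'en \cite{andersen} and Forstneri\v c and Rosay \cite{forstneric}.

\begin{lemma}\label{lem:embed}
Let $d<n$, and let $\Psi_0,\Psi_1$ be embeddings of $[0,1]^d$. Then $\Psi_1$ is a $C^1$ limit of maps $F\circ\Psi_0$ with $F\in\cG$.
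\end{lemma}

These four lemmas are proved in Appendices~\ref{app:calculus}--\ref{app:embed}.

We also use Pl\"ucker coordinates. For a $k$-dimensional subspace $P$, let $p_J(P)$, $|J|=k$, be the $k\times k$ minors of a basis matrix of $P$. They are defined up to a common factor. By the Cauchy--Binet formula,
\begin{equation}\label{eq:plucker}
p_J(WP)=\sum_{|I|=k}w_{J,I}\,p_I(P),\qquad p_J(DP)=p_J(P)\prod_{j\in J}D_{jj}\quad(D\in\cD).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$\bullet$ Step 1: (i) implies (iv), and (iv) implies (v).

Both $\Phi\circ\Psi_0$ and $W^{-1}\Psi_1$ are embeddings. Lemma~\ref{lem:embed} gives $F\in\cG$ such that $WF\circ\Phi\circ\Psi_0$ is within $\varepsilon/2$ of $\Psi_1$. Lemmas~\ref{lem:shears} and~\ref{lem:calculus}(iii) now give (iv).

For (v), it is enough to approximate smooth $f$. Let $C^+$ be a right inverse of $C$. Since $d\le n-m$, there is an injective linear map $Z:\R^d\to\ker C$. Then $\Psi_1(z)=Zz+C^+f(z)$ is an embedding with $C\Psi_1=f$. Apply (iv) with $\Psi_0=h_0$.

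\medskip
$\bullet$ Step 2: (i) implies (ii), and hence (iii).

For $i\ne i'$ and a polynomial $p$, the map $v\mapsto v+p(v_{i'})e_i$ belongs to $\cG$. After a rotation, any $M$ distinct points have distinct first coordinates. By polynomial interpolation, maps of this form can set their second coordinates to $1,\dots,M$, and then set all other coordinates to zero. Thus $\cG$ is transitive on $M$-tuples of distinct points. Put $\tilde y^j=W^{-1}y^j$, and choose $F_*\in\cG$ with $F_*(\Phi(h^j))=\tilde y^j$ for all $j$.

To hit the targets exactly, we introduce $nM$ parameters. Work in an orthonormal basis in which each coordinate takes distinct values at the points $\tilde y^j$. For each pair $(i,j)$, choose $i'\ne i$ and a polynomial $p$ whose derivative is $1$ at $\tilde y^j_{i'}$ and $0$ at $\tilde y^l_{i'}$ for $l\ne j$. Let $P(v)=v+p(v_{i'})e_i$, and let $\tau_c$ be translation by $ce_{i'}$. Then
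\[
\tau_{-c}\circ P\circ\tau_c\circ P^{-1}(v)=v+\bigl(p(v_{i'}+c)-p(v_{i'})\bigr)e_i.
\]
This map is the identity at $c=0$. To first order in $c$, it moves $\tilde y^j$ by $ce_i$ and fixes the other points. Compose these $nM$ maps after $F_*$, each with its own parameter, to obtain a family $F_c$, $c\in\R^{nM}$. The map
\[
Y(c)=\bigl(WF_c(\Phi(h^j))\bigr)_{j\le M}
\]
satisfies $Y(0)=(y^j)_{j\le M}$, and $DY(0)$ is invertible.

The map $F_c$ is a composition of fixed elements of $\cG$ and of translations that depend linearly on $c$. Realize the fixed elements by consecutive blocks of a prompt, as in the proof of Lemma~\ref{lem:calculus}. Use compact sets large enough to serve for all $\|c\|\le1$. A translation by $x$ in front of a block with input scale $s$ is performed exactly by adding $sWx$ to the first vector of that block. For every $\varepsilon>0$, we thus obtain one $\lambda$ and prompts $u(c)$, continuous in $c$, such that
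\[
\tilde Y(c)=\bigl(\lambda^{-1}G_{u(c)}(h^j)\bigr)_{j\le M}
\]
is within $\varepsilon$ of $Y(c)$ for $\|c\|\le1$.

Choose $\varrho\le1$ so that $\|c-DY(0)^{-1}(Y(c)-Y(0))\|\le\varrho/2$ whenever $\|c\|\le\varrho$. For small $\varepsilon$, the map $c\mapsto c-DY(0)^{-1}(\tilde Y(c)-Y(0))$ sends this ball into itself. By Brouwer's theorem it has a fixed point, at which $\tilde Y(c)=Y(0)$.

\medskip
$\bullet$ Step 3: if $W$ is $k$-monotone for some $k<n$, then (iii) and (v) fail.

Let $\mathcal K$ be the set of $k$-dimensional subspaces $P$ for which the numbers $\epsilon_Ip_I(P)$ are all nonnegative or all nonpositive. It contains the coordinate subspaces of dimension $k$. By \eqref{eq:plucker}, it is invariant under $W$ and $\cD$.

The eigenvalues of the matrix $(w_{J,I})$ are the products of $k$ eigenvalues of $W$. By the Perron--Frobenius theorem, this matrix has a simple, strictly dominant eigenvalue, and the corresponding left eigenvector has the strict sign pattern $(\epsilon_I)$. So the $k$ largest eigenvalues of $W$ are strictly separated in modulus from the others. Let the rows $\xi_1,\dots,\xi_k$ of a matrix $\Xi$ be a real basis of the corresponding left invariant subspace of $W$. The left eigenvector is then, up to a factor, the vector of $k\times k$ minors of $\Xi$. By the Cauchy--Binet formula,
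\begin{equation}\label{eq:inject}
\Xi\text{ is injective on every }P\in\mathcal K.
\end{equation}

By the mean value theorem, the difference of two trajectories of \eqref{eq:rnn} satisfies $\delta_t=D_tW\delta_{t-1}$ with $D_t\in\cD_1$. If $\delta_0$ is a nonzero multiple of $e_1$, then each $\delta_t$ is a nonzero vector in some member of $\mathcal K$. Hence $\Xi\delta_t\ne0$. Since $k<n$, there are distinct targets with $\Xi(y^1-y^2)=0$, and they cannot be reached. So (iii) fails.

For (v), take $d=k$, $m=1$, $E=(e_1,\dots,e_k)$ and $C=\xi_1$. The derivative of $G_u\circ h_0$ has rank $k$, and its range belongs to $\mathcal K$. By \eqref{eq:inject}, no function in $\cP(W,E,C)$ has a critical point. Let $z_*$ be the center of the cube. Every continuous function at distance less than $1/8$ from $-\|z-z_*\|^2$ has an interior maximum. So $\cP(W,E,C)$ is not dense.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fnn}]
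Every element of $\cP(W,E,C)$ is a feedforward network of width $n$. Conversely, perturb a feedforward network so that all its matrices have full rank. Its last hidden layer is then an embedding $\Psi$. Its output map has rank $m$, so it can be written as $v\mapsto C(Av+a)$ with $A$ invertible. Apply Theorem~\ref{thm:main}(iv) with $\Psi_0=h_0$ and $\Psi_1=A\Psi+a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Lemma~\ref{lem:embed}, there is $F_0\in\cG$ such that the first $d$ coordinates $x(z)$ of $F_0(\Phi(h_0(z)))$ satisfy $\|Dx-I\|<1/2$ on the cube. So $x$ is a diffeomorphism from a slightly larger cube onto its image. The map $F_0$ is realizable in a number of steps that does not depend on $f$ or $T$.

Extend $f$ to a function supported inside the larger cube, with comparable H\"older norm. Then $f\circ x^{-1}$, extended by zero, has bounded H\"older norm on $\R^d$. By Jackson's theorem, for each $k\ge1$ there is a polynomial map $p$ of degree at most $k$ with $\sup_z\|p(x(z))-f(z)\|=O(k^{-\gamma})$.

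Choose $\binom{k+d-1}{d-1}$ linear forms whose $k$th powers span the homogeneous polynomials of degree $k$. Differentiation shows that their $j$th powers span those of degree $j$, for every $j\le k$. Each component of $p-p(0)$ is therefore a sum of $O(k^{d-1})$ terms of the form $\sum_{j=1}^kc_j\ell(x)^j$.

Keep $x$ in the first $d$ coordinates and set the others to zero by a linear map. Use $m$ of them for the output $y$, and two more as registers $a$ and $a'$. Horner's rule evaluates one term by performing, for $j=k,\dots,1$,
\[
a'\leftarrow a'+(a+c_j)\ell(x),\qquad(a,a')\leftarrow(a',0).
\]
Since $4a\ell=(a+\ell)^2-(a-\ell)^2$, the first operation is a composition of two quadratic shears and a linear shear. The second is a singular linear map. Another singular linear map adds $a$ to a component of $y$ and clears $a$. At the end, a singular affine map sends the state to a vector $v$ with $CWv=y+p(0)$.

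By Lemmas~\ref{lem:calculus}(i) and~\ref{lem:quadratic}, the whole composition is realizable in $O(k^d)$ steps. By Lemma~\ref{lem:calculus}(iii), a prompt of length $O(k^d)$ approximates $p\circ x$ as accurately as we wish. Take $k$ to be a suitable constant multiple of $T^{1/d}$, rounded down.
\end{proof}

\section{Proof of Theorem \ref{thm:gain}}\label{sec:gain}

For $\beta\in\R^n$, put $\psi_\beta(v)=\sigma(\beta+Wv)-\sigma(\beta)$. A \emph{word} is a composition $\Gamma=\psi_{\beta_t}\circ\dots\circ\psi_{\beta_1}$. The network executes words up to a known offset:
\begin{equation}\label{eq:word}
G_u=\sigma(\beta_t)+\Gamma\qquad\text{for }u_1=\beta_1,\quad u_j=\beta_j-W\sigma(\beta_{j-1})\ \ (j\ge2).
\end{equation}
Every word fixes the origin. Since $\sigma'$ takes all values in $(0,1]$, every element of $\cS_1$ is the derivative at the origin of a word of the same length.

Above the threshold, repeating one word amplifies small signals with bounded distortion, as in the classical linearization of a repelling fixed point. Below the threshold, we use the covering argument of Douady and Oesterl\'e \cite{douady}. The two lemmas are proved in Appendices~\ref{app:amplify} and~\ref{app:cover}.

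\begin{lemma}\label{lem:amplify}
Let $W$ be frustrated with $\rho_m(W)>1$, and let $V\subset\R^n$ be a subspace of dimension $m$. There are a word $\Gamma$, constants $\kappa>1$ and $B>0$, and a matrix $\Lambda$ of norm $1$ that acts as the identity on $V$, such that the maps $\Theta_k(v)=\Gamma^k(\kappa^{-k}v)$ satisfy
\[
\|D\Theta_k(v)-\Lambda^k\|\le B\|v\|\qquad\text{for all }k\ge1\text{ and }\|v\|\le1/B.
\]
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $\rho_m(W)<1$. There are $t\in\mathbb N$ and $\eta,\varrho_0>0$ with the following property. For every prompt $u$ of length $t$, the image under $G_u$ of any ball of radius $\varrho\le\varrho_0$ is covered by balls whose radii $\varrho_i$ satisfy $\varrho_i\ge\eta\varrho$ and $\sum_i\varrho_i^m\le\varrho^m/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
$\bullet$ Case 1: $\rho_m(W)>1$.

Let $V$ be the row space of $CW$, so that $CW$ maps $V$ isomorphically onto $\R^m$. Take $\Theta_k$ from Lemma~\ref{lem:amplify}, and put $H_k(v)=C\sigma(W\Theta_k(v))$. On the ball $\|v\|\le1/B$ we have
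\[
H_k(0)=0,\qquad DH_k(v)=CW\Lambda^k+O(\|v\|),
\]
uniformly in $k$. In particular, the maps $H_k$ are uniformly Lipschitz there, so a subsequence converges uniformly to a map $H$.

Consider a sufficiently small ball in $V$ about the origin, of radius at most $1/(2B)$. On this ball, $(CW|_V)^{-1}H_k$ differs from the identity by a $1/2$-Lipschitz map. The same then holds for $(CW|_V)^{-1}H$. By the contraction principle, there is $r>0$ such that $H$ has a Lipschitz right inverse from $\{\|y\|\le r\}$ into this ball.

Let $f$ be continuous with $\sup\|f\|\le r$. Composing it with this right inverse gives a continuous map $\tilde f:[0,1]^d\to V$ with $H\circ\tilde f=f$. As $d\le n-m$, the map $\tilde f$ is a uniform limit of embeddings: smooth it, and add a small injective linear map into $V^\perp$. Fix $0<\varepsilon<1/(2B)$. For every large $k$, Theorem~\ref{thm:main}(iv) with $\lambda=\kappa^{-k}$ gives a prompt that leads to the state $\kappa^{-k}v_k(z)$, where $\sup\|v_k-\tilde f\|\le\varepsilon$.

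Append the prompt \eqref{eq:word} for $\Gamma^k$, followed by one vector that cancels the offset. The output is then exactly $H_k(v_k(z))$. Along the subsequence, this is eventually within $O(\varepsilon)$ of $f(z)$, uniformly in $z$. This proves (i).

\medskip
$\bullet$ Case 2: $\rho_m(W)<1$.

Suppose that the network is universal without gain for some $r>0$. Using a space-filling curve, choose a continuous map $f$ from $[0,1]^d$ onto the ball of radius $r$ in $\R^m$ that is not Lipschitz. Prompts of bounded length give uniformly Lipschitz maps. So the length needed to approximate $f$ within $\varepsilon$ tends to infinity as $\varepsilon\to0$.

Cover $[-1,1]^n$ by $N_0$ balls of radius $\varrho_0$. Given $j$, take a prompt of length greater than $jt$ whose error is at most $\eta^j\varrho_0$. Before its last $jt$ steps, all states lie in $[-1,1]^n$. Applying Lemma~\ref{lem:cover} $j$ times, we cover the final states by balls whose radii satisfy
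\[
\varrho_i\ge\eta^j\varrho_0,\qquad\sum_i\varrho_i^m\le2^{-j}N_0\varrho_0^m.
\]
The range of $f$ is then covered by balls of radii $(\|C\|+1)\varrho_i$. Comparing volumes gives $r^m\le(\|C\|+1)^m2^{-j}N_0\varrho_0^m$, which is false for large $j$. This proves (ii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For almost every $\tanh$ RNN whose input matrix has full row rank, the signs of the minors of the recurrent matrix decide whether the network is universal under prompting. Almost all large random networks pass this test, and they are then as expressive as trained networks of the same width. The scale of the weights matters only for the output gain, where it produces a sharp transition at $\rho_m=1$. Our prompts are real vectors of unrestricted size and precision. We have not settled the corresponding questions for a finite vocabulary, for input matrices of lower rank, or for gated architectures.

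\appendix

\section{Proofs}\label{sec:appendix}

\subsection{Proof of Proposition \ref{proposition-random}}\label{app:random}

\begin{proof}
Fix a nondegenerate $W$ and $1\le k<n$. For $\zeta\in\{-1,1\}^n$, the principal minors of $\diag(\zeta)W$ are $w_{I,I}\prod_{i\in I}\zeta_i$. Suppose that both $\diag(\zeta)W$ and $\diag(\zeta')W$ are $k$-monotone. Then $\prod_{i\in I}\zeta_i\zeta'_i$ is the same for all $I$ of size $k$. Comparing sets that differ by one exchange gives $\zeta'=\pm\zeta$. So at most two of the $2^n$ sign choices give a $k$-monotone matrix. By the invariance of the law, $W$ is $k$-monotone with probability at most $2^{1-n}$. Now sum over $k$.
\end{proof}
\makeatletter\def\@currentlabel{1}\label{proposition-random}\makeatother

\subsection{Proof of Lemma \ref{lem:interior}}\label{app:interior}

\begin{proof}
Let $\mathfrak d$ be the space of diagonal matrices, and put $M_j=D_jW\cdots D_1W$. The derivative of the map $(D_1,\dots,D_t)\mapsto M_t$ has range $M_t\mathcal T$, where
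\[
\mathcal T=\sum_{j=1}^tM_j^{-1}\mathfrak d\,M_j.
\]
Choose $t$ and $D_1,\dots,D_t\in\cD$ so that $\dim\mathcal T$ is maximal. Appending the factors $D_{t+1}=D$ and $D_{t+2}=I$ cannot enlarge $\mathcal T$. Therefore $(WM_t)\mathcal T(WM_t)^{-1}$ contains $\mathfrak d$, and it contains $D^{-1}ZD$ for every $D\in\cD$, where $Z=W^{-1}e_1e_1^\top W$.

By nondegeneracy, $Z$ has no zero entry. The entries of $D^{-1}ZD$ are $Z_{ij}D_{jj}/D_{ii}$, and the functions $D_{jj}/D_{ii}$ with $i\ne j$ are linearly independent. So these matrices and $\mathfrak d$ span $\R^{n\times n}$, and the derivative is surjective. It remains surjective when we multiply the $D_j$ by scalars to bring their entries below $1$. Hence the elements of $\cS_1$ of length $t$ contain an open ball. If their determinants are negative, multiply on the left by $W$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flags}}\label{app:flags}

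\begin{proof}
Let $\cC$ be the closure of $\cS F^0$. It is invariant under $W$ and $\cD$. Each ordering $\pi$ of $\{1,\dots,n\}$ defines a \emph{coordinate flag} $F^\pi$, whose $k$th subspace is spanned by $e_{\pi(1)},\dots,e_{\pi(k)}$. The \emph{$k$-pencil} through a flag is the set of flags that agree with it in every dimension other than $k$. Call a flag \emph{generic} if all Pl\"ucker coordinates of all its subspaces are nonzero. By nondegeneracy, $W$ maps coordinate flags to generic flags.

\medskip
$\bullet$ Step 1: two kinds of limits.

Let $F$ be generic. Multiply coordinate $\pi(j)$ by $\tau^{-j}$ for each $j$, and let $\tau\to\infty$. By \eqref{eq:plucker}, the image of $F$ tends to $F^\pi$. Consequently, $\cC$ contains all coordinate flags. Moreover, every closed invariant set that contains one coordinate flag contains $F^0$, and hence contains $\cC$.

Now give the two coordinates $\pi(k)$ and $\pi(k+1)$ the factors $\alpha\tau^{-k}$ and $\alpha'\tau^{-k}$ instead, where $\alpha,\alpha'>0$. Put
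\[
K=\{\pi(1),\dots,\pi(k)\},\qquad K'=\{\pi(1),\dots,\pi(k-1),\pi(k+1)\}.
\]
The limit now lies in the $k$-pencil through $F^\pi$, and its $k$th subspace has only two nonzero Pl\"ucker coordinates:
\begin{equation}\label{eq:limit}
(p_K,p_{K'})=\bigl(\alpha\,p_K(F_k),\ \alpha'p_{K'}(F_k)\bigr).
\end{equation}
Call two sets of size $k$ \emph{adjacent} if they share $k-1$ elements. Every adjacent pair $K,K'$ arises from some $\pi$. The corresponding pencil is a projective line with homogeneous coordinates $(p_K,p_{K'})$.

\medskip
$\bullet$ Step 2: for every $k$, the set $\cC$ contains the $k$-pencil through some coordinate flag.

We claim that there are sets $I,J$ of size $k$ for which the sign of $w_{J,K}w_{K,I}$ depends on $K$. Suppose not. Fixing $I$ shows that $\operatorname{sgn}w_{J,K}=a_Jb_K$ for some signs $a_J$ and $b_K$. Substituting this back shows that $a_Kb_K$ is constant. Then $W$ is $k$-monotone, a contradiction. Any two sets of size $k$ are joined by a chain of adjacent sets. So there are adjacent $K,K'$ for which $w_{J,K}w_{K,I}$ and $w_{J,K'}w_{K',I}$ have opposite signs.

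Start from a coordinate flag whose $k$th subspace is indexed by $I$. Apply $W$, take the limit \eqref{eq:limit}, and apply $W$ again. This gives flags $F(\alpha,\alpha')\in\cC$. Their subspaces of dimension other than $k$ do not depend on $(\alpha,\alpha')$ and have no zero Pl\"ucker coordinate. The $k$th subspace has coordinates
\[
p_H=\alpha\,w_{H,K}w_{K,I}+\alpha'w_{H,K'}w_{K',I},\qquad|H|=k.
\]
These flags are generic for all but finitely many ratios $\alpha/\alpha'$, and $p_J$ changes sign at one positive ratio.

Take any $J'$ adjacent to $J$. We check that $p_{J'}\ne0$ at this ratio. The subspace $F_{k+1}$ projects isomorphically onto the coordinates in $J\cup J'$. So $F_k$ projects onto a hyperplane in those coordinates, whose normal has the entries $\pm p_{(J\cup J')\setminus\{i\}}$. If $p_J=p_{J'}=0$, this normal is supported on $J\cap J'$. That is impossible, because $F_{k-1}\subset F_k$ projects isomorphically onto the coordinates in $J\cap J'$.

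Thus $\cC$ contains generic flags with either sign of $p_J/p_{J'}$. Apply \eqref{eq:limit} to them with the pair $J,J'$. We obtain all but two points of the $k$-pencil through a coordinate flag. Since $\cC$ is closed, it contains the whole pencil.

\medskip
$\bullet$ Step 3: $\cC$ contains every flag.

The flags whose entire $k$-pencil lies in $\cC$ form a closed invariant set. By Step 2 this set contains a coordinate flag, so by Step 1 it contains $\cC$. Hence changing any one subspace of a flag in $\cC$ gives a flag in $\cC$. By the Bruhat decomposition, any two flags are joined by finitely many such changes.
\end{proof}

\subsection{Proof of Lemma \ref{lem:calculus}}\label{app:calculus}

\begin{proof}
A known offset in the state can always be removed. Indeed, $G_u(v)=G_{u'}(a+v)$, where $u'$ is obtained from $u$ by subtracting $Wa$ from its first vector.

(i) Given $K$ and $\varepsilon$, let $K'$ be the closed $1$-neighborhood of $F(K)$. Choose $\delta\le1$ so that $F'$ varies by at most $\varepsilon/2$ between points of $K'$ at distance at most $\delta$. Realize $F$ on $K$ with error $\delta$, and choose the output scale $s'$ small enough to be an admissible input scale for $(F',K',\varepsilon/2)$. Then remove the offset and append a prompt that realizes $F'$ from scale $s'$.

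(ii) This follows from the triangle inequality.

(iii) As $x\to\infty$, we have $\sigma(x)=1-2e^{-2x}+O(e^{-4x})$. Put $s=2e^{-2\beta}$ and $\mathbf 1=(1,\dots,1)^\top$. Then
\[
\sigma(Wh+\beta\mathbf 1)=\mathbf 1+s\bigl(\Phi(h)+O(s)\bigr)
\]
uniformly on $K$. Take $\beta$ large, remove the offset $\mathbf 1$, and realize $F$ from scale $s$ on a compact neighborhood of $\Phi(K)$. For any prescribed $\delta>0$ and all small $\lambda$, we reach a state $a+\lambda v(h)$ with $\|v(h)-F(\Phi(h))\|\le\delta$. A final input $-Wa$ produces $\sigma(\lambda Wv(h))=\lambda Wv(h)+O(\lambda^3)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:quadratic}}\label{app:quadratic}

\begin{proof}
We use the words defined in Section~\ref{sec:gain}. By \eqref{eq:word}, a word can take the place of $G_u-a$ in the definition of a realizable map. All error terms below are uniform for $v$ in a compact set.

\medskip
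$\bullet$ Step 1: attenuating individual coordinates.

Since $|\sigma''/\sigma'|\le2$, the mean value theorem gives, for real $\beta$ and $w$,
\[
\sigma(\beta+w)-\sigma(\beta)=\sigma'(\beta)\,w\,e^{\vartheta},\qquad|\vartheta|\le2|w|.
\]
Given a word $\Gamma$ and $\Delta\in\cD_1$, change the last bias $\beta_t$ so that each slope $\sigma'(\beta_{t,i})$ is multiplied by $\Delta_{ii}$. The resulting word $\Gamma^\Delta$ has the same length and satisfies
\begin{equation}\label{eq:attenuate}
\Gamma^\Delta(v)_i=\Delta_{ii}\,\Gamma(v)_i\,\bigl(1+O(\|v\|)\bigr),
\end{equation}
with a constant that does not depend on $\Delta$.

\medskip
$\bullet$ Step 2: affine maps.

Let $A\in\GL_n^+$. By Proposition~\ref{prop:linear}, there is a word of length at most $L$ with $\Gamma(v)=cAv+O(\|v\|^2)$ for some $c>0$. By \eqref{eq:attenuate},
\[
\Gamma^{\theta I}(sv)=\theta cs\bigl(Av+O(s)\bigr)
\]
uniformly in $\theta\in(0,1]$. So $A$ is realizable in $L$ steps, with any output scale $\lambda\le cs$. Singular matrices are limits of matrices in $\GL_n^+$, and translations are absorbed in the offset $a$.

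\medskip
$\bullet$ Step 3: a word that bends the first axis.

Take a word $\Gamma$ of length at most $L$ with $D\Gamma(0)=cI$. By decreasing $c$, we may assume that all its slopes are less than $1$. Write
\begin{equation}\label{eq:taylor}
\Gamma(w)=c\,(w+w_1^2q)+O\Bigl(\|w\|\sum_{i\ge2}|w_i|+\|w\|^3\Bigr),\qquad q\in\R^n.
\end{equation}
Consider negating the first coordinate $\beta_{1,1}$ of the first bias. This preserves all slopes and negates $\sigma''(\beta_{1,1})\ne0$. The remaining part of the word has derivative $c(D_1W)^{-1}$ at the origin. So $q$ changes by
\[
-\sigma''(\beta_{1,1})\,W_{11}^2\,(D_1W)^{-1}e_1.
\]
This is a nonzero multiple of $W^{-1}e_1$, which has no zero coordinate. For at least one of the two signs, therefore, $(q_2,\dots,q_n)\ne0$. We fix that sign.

\medskip
$\bullet$ Step 4: a quadratic shear.

Let $\Delta=\diag(1,s,\dots,s)$ and $w=\Gamma^\Delta(sv)$. By \eqref{eq:attenuate},
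\[
w_1=cs\bigl(v_1+O(s)\bigr),\qquad w_i=cs^2\bigl(v_i+O(s)\bigr)\quad(i\ge2).
\]
By \eqref{eq:taylor},
\[
\Gamma(w)_1=c^2s\bigl(v_1+O(s)\bigr),\qquad\Gamma(w)_i=c^2s^2\bigl(v_i+cq_iv_1^2+O(s)\bigr)\quad(i\ge2).
\]
Now let $\Delta'=\theta\diag(s,1,\dots,1)$ with $\theta\in(0,1]$. Using \eqref{eq:attenuate} again, we obtain
\[
\Gamma^{\Delta'}\circ\Gamma^\Delta(sv)=\theta c^2s^2\bigl(v+v_1^2e+O(s)\bigr),\qquad e=c\,(0,q_2,\dots,q_n)^\top\ne0,
\]
uniformly in $\theta$. Thus the shear $P(v)=v+v_1^2e$ is realizable in $2L$ steps.

Every nontrivial quadratic shear has the form $APA^{-1}$ with $A$ invertible. Since $P$ commutes with $\diag(-1,1,\dots,1)$, we may take $\det A>0$. Step 2 and Lemma~\ref{lem:calculus}(i) complete the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shears}}\label{app:shears}

\begin{proof}
We show by induction that shears of every degree $k$ are realizable. Lemma~\ref{lem:quadratic} covers $k\le2$, so let $k\ge3$. We act on the first two coordinates $(x,y)$ and fix the others.

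The map $H(x,y)=(x+y+x^2,\ y+x^2)$ is a quadratic shear followed by a linear shear. Near the origin, it sends the line $y=0$ to the graph of
\[
X\mapsto X-\frac{\sqrt{1+4X}-1}{2}=\sum_{j\ge2}a_jX^j.
\]
Every $a_j$ is nonzero. Let $H_k$ be $H$ followed by $(X,Y)\mapsto\bigl(X,\ Y-\sum_{2\le j<k}a_jX^j\bigr)$. It is a composition of shears of degree less than $k$, and its second coordinate is
\[
a_kx^k+O(|x|^{k+1})+y\bigl(1+O(|x|+|y|)\bigr).
\]
Let $R_\eta(x,y)=(\eta x,\eta^ky)$. As $\eta\to0$, the map $R_\eta^{-1}H_kR_\eta$ converges locally uniformly to $P(x,y)=(x,\ y+a_kx^k)$.

Every nontrivial shear of degree $k$ equals $APA^{-1}$ for some invertible $A$. The map $AR_\eta^{-1}H_kR_\eta A^{-1}$ is a composition of fixed shears of lower degree and two elements of $\GL_n^+$. It is therefore realizable in a number of steps that does not depend on $\eta$. Now apply Lemma~\ref{lem:calculus}(ii).
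\end{proof}

\subsection{Proof of Lemma \ref{lem:embed}}\label{app:embed}

\begin{proof}
Let $\iota(z)=(z,0)$. Approximations by elements of $\cG$ can be composed, so it suffices to treat the pairs $(\iota,\Psi)$ and $(\Psi,\iota)$ for an arbitrary embedding $\Psi$.

\medskip
$\bullet$ Step 1: a volume-preserving isotopy.

A cube is contractible, so the normal bundle of $\Psi$ is trivial. Hence $\Psi$ extends to a diffeomorphism $\tilde\Psi$, with Jacobian determinant $J>0$, from a neighborhood of $[0,1]^d\times\{0\}$ in $\R^n$ onto its image. Write $x=(x',x_n)$, and solve
\[
\partial_n\varphi(x',x_n)=1/J\bigl(x',\varphi(x',x_n)\bigr),\qquad\varphi(x',0)=0.
\]
For small $\delta$, the map $\hat\Psi(x)=\tilde\Psi(x',\varphi(x))$ is a diffeomorphism from the box $\Omega=(-\delta,1+\delta)^d\times(-\delta,\delta)^{n-d}$ onto its image, with Jacobian determinant $1$. Since $d<n$, it still satisfies $\hat\Psi\circ\iota=\Psi$. Put
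\[
\hat\Psi_\tau(x)=\bigl(\hat\Psi(\tau x)-\hat\Psi(0)\bigr)/\tau\quad(0<\tau\le1),\qquad\hat\Psi_0=D\hat\Psi(0).
\]
This is a smooth family of injective volume-preserving maps on $\Omega$. The linear map $\hat\Psi_0$ and all translations belong to $\cG$. So it remains to pass between $\hat\Psi_0\circ\iota$ and $\hat\Psi_1\circ\iota$.

\medskip
$\bullet$ Step 2: approximation by shears.

The velocity field $X_\tau$ of the family is divergence free on $\hat\Psi_\tau(\Omega)$. Apply the Poincar\'e lemma on the box $\Omega$ to the corresponding closed $(n-1)$-form. This gives functions $H_{ij}$, jointly smooth in $(\tau,v)$, such that
\[
X_\tau=\sum_{i<j}\bigl(\partial_jH_{ij}\,e_i-\partial_iH_{ij}\,e_j\bigr).
\]
Approximate the $H_{ij}$ in $C^2$ by polynomials in $(\tau,v)$, on a compact neighborhood of the trajectories of the cube. The resulting field is $C^1$ close to $X_\tau$ there. Hence its flow is $C^1$ close to the flow of $X_\tau$ along the cube, in either direction of time.

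Every polynomial in $v$ is a linear combination of powers of linear forms. The choice $H_{ij}=\ell^{k+1}$ contributes the field
\[
(k+1)\,\ell(v)^k\bigl(\ell(e_j)e_i-\ell(e_i)e_j\bigr),
\]
whose flow maps are shears. So the approximating field is a finite sum of such fields with time-dependent coefficients. Apply their flows in turn over short time intervals. This is a consistent one-step method for the differential equation together with its variational equation, so it converges in $C^1$ on the cube. Each approximation belongs to $\cG$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:amplify}}\label{app:amplify}

\begin{proof}
Take $c_0$ from Proposition~\ref{prop:linear}. Since $\rho_m>1$, there is $A\in\cS_1$ of even length with $\kappa:=c_0^{2m}\omega_m(A)>1$. Its determinant is positive, so $A=Q_1\Sigma Q_2$ with $Q_1,Q_2\in\SO(n)$ and $\Sigma=\diag(\mu_1,\dots,\mu_n)$, where $\mu_1\ge\dots\ge\mu_n>0$. For every $R\in\SO(n)$,
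\[
c_0^2R\Sigma R^\top=(c_0RQ_1^\top)\,A\,(c_0Q_2^\top R^\top)\in\cS_1.
\]
The left side is unchanged when a column of $R$ is negated, so it belongs to $\cS_1$ for every orthogonal $R$.

Let the first $m$ columns of $R$ run through the $m$ cyclic shifts of an orthonormal basis of $V$, keeping the other columns fixed. The product of the resulting $m$ matrices acts as $\kappa I$ on $V$. On $V^\perp$ it is symmetric, with eigenvalues $c_0^{2m}\mu_j^m\le\kappa$ for $j>m$. Denote this product by $\kappa\Lambda$, and take a word with $D\Gamma(0)=\kappa\Lambda$. There is $b_0>0$ with $\|D\Gamma(v)-\kappa\Lambda\|\le b_0\|v\|$ for all $v$. Put $B=4b_0/(\kappa-1)$.

For $0\le i\le k$, let $\Theta_{k,i}(v)=\kappa^{k-i}\Gamma^i(\kappa^{-k}v)$. We prove by induction on $i$ that $\|D\Theta_{k,i}(v)-\Lambda^i\|\le B\|v\|$ on the ball $\|v\|\le1/B$. The case $i=0$ is trivial. If the bound holds for all $j<i$, then $\|\Theta_{k,j}(v)\|\le2\|v\|$ for these $j$. By the chain rule, $D\Theta_{k,i}(v)$ is a product of $i$ factors $\Lambda+E_j$ with $\|E_j\|\le2b_0\kappa^{j-k}\|v\|$. These norms sum to at most $B\|v\|/2$. Therefore
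\[
\|D\Theta_{k,i}(v)-\Lambda^i\|\le e^{B\|v\|/2}-1\le B\|v\|.
\]
The case $i=k$ is the assertion.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}

\begin{proof}
Put $\delta=(4\sqrt n)^{-m}$. Choose $t$ so that $\omega_m(A)\le\delta$ for every $A\in\cS_1$ of length $t$. Let $R=\max(1,\|W\|)^t$ and $\eta=\delta/R^{m-1}$. For prompts of length $t$, the second derivatives of $G_u$ are bounded on $\R^n$, uniformly in $u$. So there is $\varrho_0>0$ such that, on every ball of radius $\varrho\le\varrho_0$, the map $G_u$ is within $\eta\varrho$ of its linearization at the center.

Let $\mu_1\ge\dots\ge\mu_n$ be the singular values of the derivative at the center. Put $\alpha=\max(\mu_m,\eta)$ and $\nu_i=\max(\mu_i,\alpha)$, so that $\nu_i=\alpha$ for $i\ge m$. The image of the ball lies in a rectangular box with half-sides $2\varrho\nu_i$. This box is covered by at most $\prod_{i<m}(2\nu_i/\alpha)$ cubes of half-side $2\varrho\alpha$. Each cube lies in a ball of radius $2\sqrt n\,\alpha\varrho\ge\eta\varrho$. For these balls,
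\[
\sum_i\varrho_i^m\le\tfrac12\,(4\sqrt n)^m\varrho^m\,\alpha\prod_{i<m}\nu_i.
\]
If $\alpha=\mu_m$, then $\alpha\prod_{i<m}\nu_i=\mu_1\cdots\mu_m\le\delta$. If $\alpha=\eta$, then this product is at most $\eta R^{m-1}=\delta$. In both cases the sum is at most $\varrho^m/2$.
\end{proof}

\end{document}
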